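# Identifying One of Four Dice: Undecidability and Uncomputable Decay of the Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian predictor with finitely many i.i.d. hypotheses can stop observing once one posterior probability reaches a threshold. The number of observations it uses, its sample complexity, is known to have an exponentially bounded tail and a computable distribution. This leaves three questions: can one decide whether the sample complexity is surely finite, can one compute how fast its tail decays, and how do the answers depend on the number of hypotheses? We prove that the first two answers are negative for four hypotheses, even when every symbol probability is a power of 1/2. For one fixed set of four hypotheses, it is undecidable from the prior whether the sample complexity is surely finite. We also determine all possible exponential decay rates of the tail. They are exactly the numbers in [0,1) that are upper limits of computable rational sequences, and four hypotheses realize all of them. Both constructions work simultaneously for all thresholds in a prescribed range. Four is the least possible number: with three such hypotheses, sure finiteness is decidable and the decay rate is algebraic. For three arbitrary rational hypotheses, we prove that undecidability cannot persist over a range of thresholds.

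## I. Introduction

Suppose a die is drawn from a box of loaded dice whose loadings are known. To identify it, one can roll it, update by Bayes' rule, and stop when some candidate is 95% probable. The number of rolls is the sample complexity. For some boxes this number has a guaranteed maximum. For others, unlucky rolls can keep two candidates level for arbitrarily long, and one wants to know how quickly such luck becomes improbable.

This procedure is Wald's sequential test [2] for two hypotheses, and the test of Baum and Veeravalli [3] for several. Prijatelj, Ireland, and Scheirer [1] study it within a theory that joins identification to computability. For directly observed strings, they relate surely finite sample complexity to halting [1, Theorems 5 and 7]. For finitely many i.i.d. hypotheses, they state that the sample complexity distribution is determined by its moments [1, Theorem 11]. They conclude that it has an exponentially bounded tail and can be approximated to any precision, and they propose doing so through the series of its moments.

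The natural improvements are to decide when the sample complexity is surely finite, and to replace the exponential bound by the true decay rate. That rate also determines where the moment series converges. There is reason to expect a formula for it. The sample complexity is the exit time of a random walk, and for exits from convex cones the rate is, under mild conditions, the solution of a convex minimization [4].

We show that neither improvement is possible. The closest undecidability results use walks whose step distribution depends on their position [5], or hidden states that change over time [6]. Here the observations are i.i.d., the hidden parameter is constant and takes four values, and the predictor chooses no actions. The Appendix gives further comparisons and credits the techniques we borrow.

### A. Contributions

1. In Section IV, we construct four hypotheses whose undetermined observation sequences are the runs of a given machine. The prior supplies the machine's input.
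2. In Section V, we prove that sure finiteness is undecidable for one fixed set of four hypotheses (Theorem 3).
3. In Section VI, we characterize all possible decay rates (Theorem 6). We then extend both results to the uniform prior (Corollary 1).
4. In Section VII, we prove that three hypotheses do not suffice (Theorems 7 and 8).

## II. Notation

We write $\mathbb N=\{0,1,2,\dots\}$, take $\log$ in base 2, and denote unit vectors by $e_i$.

A hypothesis set consists of $K\ge2$ distinct distributions $P_1,\dots,P_K$ on a finite alphabet $\mathcal X$. Each extends to words as an i.i.d. law. All symbol probabilities, and all entries of the prior $\pi$, are positive rationals. The hypotheses are **dyadic** if every $P_\theta(a)$ is a power of $1/2$. The threshold $p$ is a rational in $[1/2,1)$.

The surprisal vectors of a word $w$, without and with the prior, are

$$\sigma(w)=(-\log P_\theta(w))_\theta,\qquad x(w)=(-\log\pi_\theta)_\theta+\sigma(w).$$

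We consider them modulo constant vectors, with the norm $\|v\|=\max_\theta v_\theta-\min_\theta v_\theta$. The largest posterior probability after $w$ is $\Phi(x(w))$, where

$$\Phi(x)=\frac{\max_\theta 2^{-x_\theta}}{\sum_\theta 2^{-x_\theta}},\qquad\text{so that}\qquad \Phi(x+v)\le2^{\|v\|}\Phi(x). \tag{1}$$

A real number is **$\Pi_2$** if it is the upper limit of a computable sequence of rationals. This class contains Chaitin's halting probability. It also contains numbers that are not the limit of any computable sequence [7].

## III. Problem Setting & Statement

**Definition 1.** The **sample complexity** of the observations $a_1a_2\cdots$ is

$$\tau=\tau_p=\min\{t\ge0:\Phi(x(a_1\cdots a_t))\ge p\}.$$

A word is **undetermined** if $\Phi<p$ after each of its prefixes, including the word itself.

This is the predictor's form of the rule in [1], which stops when any hypothesis reaches $p$. It should be distinguished from waiting for the true hypothesis to reach $p$, which requires knowing the truth.

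**Definition 2.** The sample complexity is **surely finite** if it is finite for every observation sequence. Its **decay rate** under the true hypothesis $\psi$ is

$$\rho=\limsup_{t\to\infty}P_\psi(\tau>t)^{1/t}.$$

By König's lemma, $\tau$ is surely finite exactly when it is bounded, that is, when there are finitely many undetermined words. The moment series $\sum_m E[\tau^m]s^m/m!$ has radius of convergence $-\ln\rho$.

Our problem is to decide sure finiteness and to determine which values $\rho$ can take. We begin with the classical upper bound (compare [3], [8]).

**Theorem 1.** *(The Decay Rate Is an Upper Limit of Computable Numbers) Every moment of $\tau$ is computable, and $\rho$ is a $\Pi_2$ number in $[0,1)$.*

*Proof.* Each $P_\psi(\tau>t)$ is a rational that can be computed by listing words, so $\rho$ is $\Pi_2$. An undetermined word $w$ satisfies

$$\sum_{\theta\ne\psi}\sqrt{\frac{\pi_\theta P_\theta(w)}{\pi_\psi P_\psi(w)}}>\sqrt{\frac{1-p}{p}}.$$

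Markov's inequality gives

$$P_\psi(\tau>t)\le\sqrt{\frac p{1-p}}\ \sum_{\theta\ne\psi}\sqrt{\frac{\pi_\theta}{\pi_\psi}}\Big(\sum_a\sqrt{P_\theta(a)P_\psi(a)}\Big)^t.$$

Each inner sum is less than 1 because the hypotheses are distinct. Thus $\rho<1$, and the series for each moment has a computable remainder bound. ∎

*Remark.* Theorem 6 will show that there is no other restriction on $\rho$.

## IV. Computing with Undetermined Observations

When likelihood ratios are extreme, the observations stay undetermined only while two hypotheses tie for the lead. With four hypotheses, the amounts by which the other two trail can serve as two counters. There are six possible trailing pairs. We orient each pair as an **edge** $ij$ and give it two integers:

| edge $ij$ | 12 | 23 | 31 | 24 | 34 | 41 |
|---|---|---|---|---|---|---|
| $u_{ij}$ | 6 | 1 | 1 | 1 | 6 | 1 |
| $v_{ij}$ | 6 | 1 | 2 | 3 | 1 | 1 |

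**Definition 3.** A **transfer machine** has finitely many states, each assigned to an edge, and finitely many rules $(q,d,c,q')$. In a rule, $q$ lies on an edge $ij$, $q'$ lies on an edge $jk$, and $d,c\in\mathbb N$ with $d<u_{ij}$. A configuration is a triple $(q,y,z)$ with $y,z\in\mathbb N$. For $q$ on $ij$, the legal moves are:

- a **flow** to $(q,\,y-u_{ij},\,z+v_{ij})$, if $y\ge u_{ij}$;
- a **switch** to $(q',\,z+c,\,0)$ by the rule $(q,d,c,q')$, if $y=d$.

Flows on the edge 31 are **marked**. A run is a sequence of legal moves. For a given initial configuration, let

$$W_k=\sum_{\text{runs of }k\text{ moves}}2^{\text{number of marked moves}}.$$

No pair occurs in both orientations, so the indices $i,j,k$ of a rule are distinct.

**Theorem 2.** *(Four Hypotheses Simulate a Transfer Machine) For every transfer machine and $\delta\in(0,1/2)$ there is a constant $C$ with the following property. Let $\iota\in[0,1)$ have a finite binary expansion, and let $\eta\le(1-\iota)/C$ be a power of $1/2$. Then there are four dyadic hypotheses, and a computable map from initial configurations to priors, such that $\tau_p$ is the same for all $p\in[1/2,1-\delta]$ and*

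$$P_1(\tau>t)=\sum_{k=0}^t\binom tk\iota^{\,t-k}\eta^kW_k. \tag{2}$$

*Proof.* We first encode configurations and moves as vectors in $\mathbb Z^4$, and then turn the vectors into symbols.

*Codes.* Choose **labels** $r_q,r'_q$ for each state $q$, and four more labels $\lambda_1,\dots,\lambda_4$. All labels are distinct powers of 3, and $N$ is a larger power of 3. For $q$ on $ij$, define the code

$$\langle q,y,z\rangle=(Ny+r_q)e_i+(Nz+r'_q)e_j.$$

A code has two positive coordinates and two zero coordinates. Define three kinds of vectors:

- the flow vector $N(-u_{ij}e_i+v_{ij}e_j)$, for each edge;
- the switch vector $\langle q',c,0\rangle-\langle q,d,0\rangle$, for each rule;
- the filler vector $h^k=\sum_{i\ne k}\lambda_ie_i$, for $k=1,\dots,4$.

We claim that *adding the vector of a legal move to a code gives the next code, while adding any other of these vectors gives a vector with a unique smallest coordinate.*

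Each label belongs to one fixed coordinate. Modulo $N$, each coordinate of the sum is a combination of its own labels with coefficients in $\{-1,0,1,2\}$. Call the coordinate **occupied** if one of these coefficients is nonzero. A nontrivial combination of labels with coefficients of absolute value at most 2 is nonzero and has absolute value below $N$. Hence an occupied coordinate differs from every other coordinate. In particular, if three coordinates are occupied, then all four are distinct.

A filler occupies three coordinates, which proves the claim for fillers.

Consider a rule $(q,d,c,q')$ with edges $ij$ and $jk$. If the current state is not $q$, the labels of $q$ have coefficient $-1$ and those of $q'$ have coefficient 1 or 2. Then $i,j,k$ are occupied. If the current code is $\langle q,y,z\rangle$, the sum is

$$N(y-d)e_i+\langle q',z+c,0\rangle.$$

This is the next code if $y=d$. Otherwise its unique smallest coordinate is $i$ when $y<d$, and the coordinate outside $\{i,j,k\}$ when $y>d$.

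Finally, consider a flow vector. Its only two equal entries are its zeros. If it belongs to an edge other than the current one, it makes the two zero coordinates of the code unequal. The other two coordinates are occupied, so all four are distinct. If it belongs to the current edge $ij$, the sum is the next code when $y\ge u_{ij}$. When $y<u_{ij}$, the sum has exactly one negative coordinate. This proves the claim.

*Symbols.* Fix an integer $L$ with $6\cdot2^{-L}\le\delta$. For each flow or switch vector $s$, create a **move symbol** whose probability under hypothesis $\theta$ is

$$\eta\,2^{-L(s_\theta-s_1)},$$

with $2\eta$ in place of $\eta$ for the marked flow. Choose $C$ so that the move symbols have total probability at most $C\eta/4$ under each hypothesis. For each term $2^{-n}$ in the binary expansion of $\iota$, create an **idle symbol** with probability $2^{-n}$ under all four hypotheses.

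Let $m=(1-\iota)/2$. The probability $b_\theta$ still unassigned under $\theta$ lies in $[3m/2,2m]$. Let $F^k$ be the vector with entries $2^{-Lh^k_\theta}$. Its $k$th entry is 1 and its other entries are at most $2^{-L}$. Therefore

$$\varepsilon_\theta=b_\theta-m\sum_kF^k_\theta\in[0,m],\qquad b=\sum_k\big[(m-\varepsilon_k)F^k+\varepsilon_k(F^k+e_k)\big].$$

The eight coefficients have finite binary expansions. For each term $2^{-n}$ in them, create a **filler symbol** with the corresponding probability vector $2^{-n}F^k$ or $2^{-n}(F^k+e_k)$. This completes four dyadic distributions. They are distinct, since the flow symbol of $ij$ separates $P_i$ from $P_j$.

*The posterior.* For an initial code $x$, take $\pi_\theta\propto2^{-Lx_\theta}$. After any sequence of legal move symbols and idle symbols, the posterior has this same form for the current code. Its two largest entries are equal, so they are below $1/2$.

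After any other symbol, the claim shows that one hypothesis has at least $2^{L-1}$ times the weight of each of the others. The lost factor 2 accounts for the vectors $F^k+e_k$. That hypothesis has posterior at least $1/(1+6\cdot2^{-L})\ge1-\delta$.

The undetermined words are therefore exactly the runs with idle symbols inserted. Summing their probabilities under $P_1$ gives (2). ∎

## V. Surely Finite Sample Complexity and Computability

A **register program** has finitely many states and one register $y\in\mathbb N$. Depending on its state and on $y\bmod6$, it changes state and performs one of the operations

$$\mathsf D:y\mapsto2y,\qquad\mathsf T:y\mapsto3y,\qquad\mathsf S:y\mapsto\lfloor y/6\rfloor.$$

Several instructions may apply. The program halts if none does.

Every register program translates into a transfer machine. From $(q,y,0)$ on the edge $ij$, a transfer machine makes $\lfloor y/u_{ij}\rfloor$ flows. It can then switch by a rule with $d=y\bmod u_{ij}$, and the new value of $y$ is $v_{ij}\lfloor y/u_{ij}\rfloor+c$.

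Put the program's states on the edge 12. An instruction for the residue $d$ begins with a rule having $c=d$, which leaves $y$ unchanged. It then passes through fresh states along the route below and ends in the program's next state. The fresh states have one rule for every remainder, each with $c=0$.

| operation | route | moves from register value $y$ | marked moves |
|---|---|---|---|
| $\mathsf D$ | 12, 23, 31 | $\lfloor y/6\rfloor+2y+3$ | $y$ |
| $\mathsf T$ | 12, 24, 41 | $\lfloor y/6\rfloor+4y+3$ | 0 |
| $\mathsf S$ | 12, 23, 34, 41 | $3\lfloor y/6\rfloor+y+4$ | 0 |

When the program halts, the machine finishes its flows on 12 and has no further move.

We will mostly use the following five **blocks** of operations, executed from left to right:

| block | $\mathsf T$ | $\mathsf{TS}$ | $\mathsf{TDS}$ | $\mathsf{TDDS}$ | $\mathsf{TDDSS}$ |
|---|---|---|---|---|---|
| result | $3y$ | $\lfloor y/2\rfloor$ | $y$ | $2y$ | $\lfloor y/3\rfloor$ |

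A counter machine increments, decrements, and zero-tests counters with values in $\mathbb N$. Store two counters $(c_1,c_2)$ as $y=2^{c_1}3^{c_2}$. Then $y\bmod6$ shows which counters are zero, and each step of a two-counter machine is one block.

**Theorem 3.** *(Sure Finiteness Is Undecidable) For every $\delta\in(0,1/2)$ there are four fixed dyadic hypotheses and a computable sequence of priors $\pi^{(n)}$ with the following property. For every $p\in[1/2,1-\delta]$, the sample complexity with prior $\pi^{(n)}$ is surely finite if and only if the $n$th Turing machine halts. Moreover, no computable function of the prior bounds the sample complexity whenever it is surely finite.*

*Proof.* There is a deterministic two-counter machine that, from a configuration computable from $n$, halts exactly when the $n$th Turing machine halts [9, Ch. 14]. Translate it as above and apply Theorem 2 with $\iota=0$. Then $P_1(\tau>t)=\eta^tW_t$, which vanishes for some $t$ exactly when the machine halts. Given a computable bound $B$, we could decide halting by checking whether an undetermined word of length $B(\pi^{(n)})$ exists. ∎

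*Remark.* Sure finiteness does not depend on the law of the observations, so the theorem also applies to a misspecified hypothesis set. The difficulty is invisible to the mean: under each of the four hypotheses, $P(\tau>t)\le4^{-t}$ and $E[\tau]\le4/3$.

## VI. The Decay Rate of the Sample Complexity Distribution

By (2), the decay rate is governed by the largest asymptotic fraction of marked moves. To prescribe that fraction, a program must compute a target value without letting the computation itself disturb the fraction. We arrange this by storing the target in the ternary digits of a number so large that reading it takes much longer than computing it.

We use the standard fact that, for $m\ge1$, the powers of 4 modulo $3^m$ are exactly the $3^{m-1}$ residues congruent to 1 modulo 3. The same holds for the powers of $4^\kappa$ when $3\nmid\kappa$.

**Theorem 4.** *(An Output That Dominates Its Computation) Let $f(n,j)$ be a partial computable function whose values are congruent to 1 modulo 3. There is a two-counter machine, with an initial configuration for each $n$, such that the following hold whenever $f(n,\cdot)$ is total.*

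1. *Its maximal runs are one infinite run and one halting run for each $j\in\mathbb N$. The halting runs leave the infinite run at distinct steps and never branch again.*
2. *Run $j$ ends with counters $(0,b)$, where $b\ge j+4$ and $b\equiv f(n,j)\pmod{3^{j+2}}$.*
3. *Run $j$ takes $O(b^2)$ steps, and the sum of its counters never exceeds $b$.*

*Proof.* First build a machine with counters $X_0,\dots,X_k$. Its inputs are $n$ and an integer $\kappa\ge1$ not divisible by 3. It has four stages, and only the last uses $X_0$.

1. Starting from $j=0$, repeatedly choose between incrementing $j$ and leaving this stage.
2. Compute $M=3^{j+1}$ and the least $s_0$ with $4^{\kappa s_0}\equiv f(n,j)\pmod{3^{j+2}}$, placing them in two counters that start at zero. Clear the inputs, $j$, and all working counters. After each step of this stage, increment a separate clock, and let $t\ge1$ be its final value.
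3. Counting the clock down, add $M$ to $s_0$ a total of $t$ times, using one scratch counter. Then clear $M$. The only nonzero counter now holds $s=s_0+tM$.
4. Move $s$ into $X_0$ one unit at a time, decrementing before incrementing.

Every counter either starts or ends stage 2 at zero, so no counter exceeds $t$ in the first two stages. Hence no counter ever exceeds $s$. The run takes $O(s)$ steps.

Let $p_1,\dots,p_k$ be distinct odd primes. The machine does not depend on the value of $\kappa$, so we may now fix $\kappa$ with $G=4^\kappa\ge\prod_ip_i$. Encode the counters by the number

$$G^{X_0}\prod_ip_i^{X_i}.$$

Before stage 4 this number is at most $(\prod_ip_i)^s\le G^s$. During stage 4 the counters sum to at most $s$, so it is again at most $G^s$. Its final value is $b=G^s$. This satisfies statement 2, because $s\ge M$ and $G^M\equiv1\pmod{3^{j+2}}$.

Now apply Minsky's simulation [9, Ch. 14], keeping the encoding in the second of two counters. It multiplies, divides, or tests divisibility by a fixed base by emptying one counter into the other and moving the result back. Let each loop subtract before it adds. The sum of the two counters is then at most the larger of the old and new encodings. Each of the $O(s)$ simulated steps costs $O(b)$ steps, which proves statement 3. Statement 1 holds because only stage 1 branches. ∎

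**Theorem 5.** *(Prescribing the Fraction of Marked Moves) There are a transfer machine and a nonempty open interval $J\subset(0,1)$ such that, for every $\Pi_2$ number $\alpha\in J$, some initial configuration gives $\limsup_kW_k^{1/k}=2^\alpha$.*

*Proof.* *Storing a target.* Define the **digits** of $y$ to be the residues modulo 3 along its orbit under $y\mapsto4\lfloor y/3\rfloor$, starting with $y$ itself. The residue $y\bmod3^m$ corresponds bijectively to the pair

$$\big(y\bmod3,\ \ 4\lfloor y/3\rfloor\bmod3^{m-1}\big).$$

By induction, the first $m$ digits give a bijection from residues modulo $3^m$ to $\{0,1,2\}^m$. The digits begin with $1,1$ exactly when $y\equiv4\pmod9$.

Read the output of the $n$th Turing machine on input $j$ as a rational, and clip it to obtain $\beta_j\in[0,3]$. Greedy expansion gives $d_1,\dots,d_j\in\{0,1\}$ with

$$0\le\beta_j-\sum_{i=1}^jd_i(3/4)^i\le3(3/4)^j. \tag{3}$$

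The bound follows by induction from $3(3/4)^{i-1}-(3/4)^i=3(3/4)^i$.

Let $f(n,j)$ be the least $c\in\mathbb N$ for which the digits of $4^c$ begin with

$$1,\ 1,\ d_j,\ \dots,\ d_1,\ 2. \tag{4}$$

Such a $c$ exists, because (4) prescribes a residue modulo $3^{j+3}$ that is congruent to 4 modulo 9. It satisfies $c\equiv1\pmod3$. The digits of $4^b$ also begin with (4) whenever $b\equiv c\pmod{3^{j+2}}$.

*The program.* It has three phases, and the constant $n_0$ is fixed below.

1. Simulate the machine of Theorem 4 for $f$ by blocks. Run $j$ ends this phase with $y=3^b$.
2. While $y\not\equiv2\pmod3$, do the following. If $y\equiv1\pmod3$, execute the identity block $\mathsf{TDS}$. In either case, replace $y$ by $4\lfloor y/3\rfloor$ using three blocks.
3. Execute $\mathsf D$ exactly $n_0$ times and halt.

*Blocks mark few moves.* For a run of $k$ moves, define its **deficit**

$$\Delta=k-\tfrac{13}6\,(\text{number of marked moves}).$$

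The operation $\mathsf D$ makes at least $7y/6$ unmarked moves before its $y$ marked moves, and each marked move lowers $\Delta$ by $7/6$. Thus every prefix of every operation makes a nonnegative contribution to $\Delta$. A complete $\mathsf D$ contributes at most 3.

A block starting from $y$ opens with at least $4y+3$ unmarked moves. It has at most five operations, each starting from a value at most $12y$. So it has at most $5(60y+4)\le75(4y+3)$ moves. It follows that

$$\Delta\ge k/75\quad\text{at every move of phases 1 and 2.} \tag{5}$$

*Counting run $j$.* Fix an $n$ for which all $\beta_j$ are defined, and let $j\to\infty$. Phase 2 first reads $b$ zero digits, taking $3^b$ to $4^b$, and then reads (4). It therefore makes $m=b+j+2\le2b$ iterations, through values $y_0,\dots,y_m$. For $1\le i\le j$, the digit of $y_{m-i}$ is $d_i$.

Write $Y=y_m$. Each iteration satisfies $y_t=\frac34y_{t+1}+d$ with $d\in\{0,1\}$. Since $y_0>4$, the values increase, and

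$$Y\ge4^b,\qquad0\le y_{m-i}-(3/4)^iY\le4. \tag{6}$$

Phase 1 consists of $O(b^2)$ blocks, each starting from a value at most $3^b$. It takes $O(b^23^b)=o(Y)$ moves.

By the table of move counts, an iteration of phase 2 from the value $y$ with digit $d$ takes $(A+Bd)y+O(1)$ moves. It adds $(A'+B'd)y+O(1)$ to the deficit. Here $A,B,A',B'$ are absolute positive rational constants. Summing with (3) and (6), at the end of phase 2 we have

$$k=(3A+B\beta_j+o(1))Y,\qquad\Delta=(3A'+B'\beta_j+o(1))Y.$$

The doublings of phase 3 take $(\Lambda+o(1))Y$ moves, where $\Lambda=\frac{13}6(2^{n_0}-1)$. During them the deficit never falls below its starting value, and it ends at most $3n_0$ above that value. Put

$$R(\beta)=\frac{3A'+B'\beta}{3A+B\beta+\Lambda}.$$

Then $\Delta/k\ge R(\beta_j)-o(1)$ throughout the doublings, and $\Delta/k=R(\beta_j)+o(1)$ at their end. The final unmarked flows cannot lower this ratio.

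Fix $n_0$ so large that $R$ is strictly increasing on $[0,3]$ and $R(3)<1/75$. This choice does not depend on $n$.

*Combining the runs.* Let $\Delta_k$ be the least deficit among runs of $k$ moves. The infinite run obeys (5). Each halting run is finite, so it affects only finitely many $\Delta_k$. Hence

$$\liminf_k\Delta_k/k=\liminf_jR(\beta_j).$$

There are at most $k+1$ runs of $k$ moves, so $W_k$ lies between $2^{6(k-\Delta_k)/13}$ and $k+1$ times that number. Consequently,

$$\limsup_kW_k^{1/k}=2^{\limsup_j\chi(\beta_j)},\qquad\text{where }\chi(\beta)=\tfrac6{13}(1-R(\beta)).$$

Let $J=\chi((0,3))$, an interval with rational endpoints. A $\Pi_2$ number $\alpha\in J$ is the upper limit of a computable rational sequence $\alpha_j$, which we may clip to the closure of $J$. Then $\beta_j=\chi^{-1}(\alpha_j)$ is a computable rational sequence in $[0,3]$. Take $n$ to be an index for it. ∎

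**Theorem 6.** *(Characterization of the Decay Rates) A real number is the decay rate of a sample complexity if and only if it is a $\Pi_2$ number in $[0,1)$. Four dyadic hypotheses suffice.*

*More precisely, let $\delta\in(0,1/2)$ and $\rho_0\in(0,1)$. There are four fixed dyadic hypotheses and an open interval $I\ni\rho_0$ such that every $\Pi_2$ number in $I$ is the decay rate under $P_1$ for some prior, simultaneously for all $p\in[1/2,1-\delta]$.*

*Proof.* Theorem 1 gives necessity, and a halting instance of Theorem 3 gives the rate 0. It remains to prove the second statement.

Take the machine of Theorem 5 and its constant $C$ from Theorem 2. Choose a power $\eta$ of $1/2$ with $2\eta<\rho_0$ and $\eta\le(1-\rho_0)/C$. The set $\{\rho_0-\eta2^\alpha:\alpha\in J\}$ is an open subinterval of $(0,\rho_0)$. Choose $\iota$ in it with a finite binary expansion. Then Theorem 2 applies, and

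$$I=\{\iota+\eta2^\alpha:\alpha\in J\}$$

contains $\rho_0$.

Suppose $\iota+\eta2^\alpha\in I$ is $\Pi_2$. Then so is $\alpha$, because a computable increasing function preserves upper limits. Use the initial configuration that Theorem 5 gives for $\alpha$. By (2), for $0<z<1/\iota$,

$$\sum_tP_1(\tau>t)z^t=\sum_k\frac{W_k(\eta z)^k}{(1-\iota z)^{k+1}}.$$

The right side converges when $\eta2^\alpha z<1-\iota z$ and diverges when $\eta2^\alpha z>1-\iota z$. Thus $\rho=\iota+\eta2^\alpha$. ∎

*Remark.* In particular, there is a single instance, described by finitely many rational numbers, whose decay rate is Chaitin's halting probability. Every moment of its sample complexity is computable, but the radius of convergence of the moment series is not.

### A. Extension to the Uniform Prior

The priors used so far are very uneven. If the input is placed in the hypotheses instead, the prior can be uniform.

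**Corollary 1.** *(Uniform Prior) Fix a rational $p\in(1/2,1)$ and the uniform prior on four hypotheses. It is undecidable from the hypotheses whether $\tau_p$ is surely finite. The possible decay rates are exactly the $\Pi_2$ numbers in $[0,1)$.*

*Proof.* Choose a rational $\gamma$ with $\gamma<p/(1-p)<\gamma^2$ and $\gamma>1$. In the proof of Theorem 2, take $L$ so large that

$$\frac1{1+6\gamma^22^{-L}}>p\qquad\text{and}\qquad\frac1{1+\gamma^{-2}+2^{1-L}}>p. \tag{7}$$

Let $x^0$ be the initial code and $k$ one of its zero coordinates. Add a **start symbol** with probabilities $\eta2^{-Lx^0_\theta}$, further divided by $\gamma$ when $\theta=k$. Increase $C$ by 4 to make room for it. Use the eight terms in the formula for $b$ directly as filler symbols, omitting any that vanish.

Every flow, switch, and filler vector has a unique smallest coordinate. From the uniform prior, therefore, only idle symbols and the start symbol avoid identification.

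After the start symbol, the posterior weights are those of Theorem 2 with weight $k$ divided by $\gamma$. At every code the largest posterior is at most $\gamma/(1+\gamma)<p$. Illegal move symbols and fillers still cause identification, by the first inequality in (7).

Suppose a second start symbol arrives at a code $x$. If $x$ and $x^0$ lie on different edges, then $x+x^0$ has at least three occupied coordinates, and the first inequality in (7) applies again. If they lie on the same edge, the weights are proportional to $1$, $\gamma^{-2}$, and two numbers at most $2^{-L}$. The second inequality then applies. Identification occurs in both cases.

Thus the construction only adds one compulsory first move to each run. This changes neither finiteness nor $\limsup_kW_k^{1/k}$, so the proofs of Theorems 3 and 6 carry over. ∎

## VII. Identification with at Most Three Hypotheses

With three hypotheses, only one can trail far behind while the observations are undetermined. For dyadic hypotheses, this leaves a single counter.

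**Theorem 7.** *(Three Dyadic Hypotheses) For $K\le3$ dyadic hypotheses, sure finiteness is decidable from the hypotheses, prior, and threshold. The series $\sum_tP_\psi(\tau>t)z^t$ is algebraic over $\mathbb Q(z)$, and $\rho$ is an algebraic number.*

*Proof.* Normalize the integer vector $\sigma(w)$ to have minimum zero, and call it $n$. The posterior weights are $\pi_\theta2^{-n_\theta}$, and the largest is at least $\min\pi$. If $w$ is undetermined, the second largest exceeds $(1-p)/(2p)$ times the largest. Hence at least two coordinates of $n$ are at most

$$H_0=\Big\lceil\log\frac{2p}{(1-p)\min\pi}\Big\rceil.$$

Fix two coordinates with values at most $H_0$. If there is a third coordinate $n_\theta$, the condition that all posteriors are below $p$ consists of inequalities that are linear in $2^{-n_\theta}$ with rational coefficients. Its truth value is constant beyond a computable cutoff.

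Choose an integer $H$ that exceeds $H_0$ and all these cutoffs by more than $2\max_a\|\sigma(a)\|$. When $n_\theta\ge H$, the next symbol and the two small coordinates determine the new small coordinates, the increment of $n_\theta$, and whether identification occurs. The undetermined words are therefore recognized by a deterministic one-counter automaton that we can construct. Its state is $n$ truncated at $H$, and its counter holds the excess.

Finiteness of a context-free language is decidable [10], which proves the first statement.

Choose $D$ so that all $2^DP_\psi(a)$ are integers, and replace each symbol $a$ by that many copies. Then $2^{Dt}P_\psi(\tau>t)$ counts the words of length $t$ in a deterministic context-free language. Such a language has an unambiguous grammar [10], so its counting series is algebraic over $\mathbb Q(z)$ by the Chomsky–Schützenberger theorem [11]. The radius of convergence of such a series is algebraic or infinite. ∎

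For general rational hypotheses, the gap between the two leaders can take infinitely many values, and this argument fails. However, Theorem 3 holds across a range of thresholds, and we now show that no three hypotheses have that property.

**Theorem 8.** *(Three Arbitrary Hypotheses) Fix any $K\le3$ hypotheses. There is an algorithm that, given a prior and thresholds $p<p'$, halts and outputs a true statement from the following two: "$\tau_p$ is surely finite" and "$\tau_{p'}$ is not surely finite."*

*Proof.* The first statement can be verified, when true, by finding a length with no undetermined word. We give a verifiable certificate for the second, and show that one exists whenever the first is false. The algorithm runs both searches in parallel.

*Certificates.* Write $\ell(p)=\log\frac p{1-p}$. For $K=3$, put $g(x)=x_1-x_2$ and $h(x)=x_3-x_1$.

A certificate consists of a word $w_0$ that is undetermined at $p'$, and nonempty words $w_1,\dots,w_k$ with $1\le k\le3$. Define the compact set

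$$Z=\Big\{x(w_0)+\sigma(w)-\sum_{i=1}^kc_i\sigma(w_i):\ w\text{ a prefix of one of }w_1,\dots,w_k,\ \ c\in[0,1]^k\Big\}.$$

We require a convex combination $v=\sum_i\lambda_i\sigma(w_i)$ that satisfies one of two conditions:

- (a) $v=0$, and $\Phi<p'$ on $Z$.
- (b) $K=3$ and, after renumbering the hypotheses, $g(v)=0$ and $h(v)\ge0$, while $h>0$ and $|g|<\ell(p')$ on $Z$.

*A certificate proves the second statement.* For each $\lambda_i>0$, schedule a copy of $w_i$ at the times $1/\lambda_i,2/\lambda_i,\dots$. Append these copies to $w_0$ in order of time, breaking ties arbitrarily. When a copy scheduled at time $t$ begins, each $w_i$ has been used between $\lambda_it-1$ and $\lambda_it$ times. While that copy is read, the surprisal vector therefore lies in $Z+tv$.

In case (a), $\Phi<p'$ on this set. In case (b), the inequalities $h>0$ and $|g|<\ell(p')$ hold on it, and they imply $\Phi<p'$. So the infinite sequence never causes identification.

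*Certificates can be verified.* The strict inequalities on $Z$ can be confirmed by numerical approximation. By Tarski's quantifier elimination, the existence of $v$ reduces to finding the signs of rational polynomials at the fixed point $(\log P_\theta(a))_{\theta,a}$.

The rational polynomials that vanish at this point form an ideal, which is finitely generated by Hilbert's basis theorem. Build a Gröbner basis of this ideal into the algorithm. Vanishing is then decidable, and nonzero signs are found by approximation.

*A certificate exists if the first statement is false.* Let $a_1a_2\cdots$ have surprisal vectors $x^t$ with $\Phi(x^t)<p$ for all $t$. We select a sequence of time intervals and a linear map $\varphi$.

If $(x^t)$ is bounded, use the intervals $[0,n)$ and let $\varphi$ be the identity.

Otherwise, note that the two smallest coordinates of $x^t$ always differ by at most $\log\frac{2p}{1-p}$. So $K=3$ and, after renumbering, $h(x^t)$ is unbounded above. For large $n$, choose $t_n$ with $h(x^{t_n})\ge2n$, and let $s_n$ be least such that $h(x^t)\ge n$ on $[s_n,t_n]$. Steps are bounded, so $t_n-s_n\to\infty$ and eventually $h(x^{t_n})\ge h(x^{s_n})$. On this interval, $\Phi<p$ gives

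$$2^{-|g(x^t)|}>\frac{1-p}p-2^{-n}.$$

Use the intervals $[s_n,t_n)$ and let $\varphi=g$.

In both cases, consider the empirical distributions of the pairs $(\varphi(x^t),\,a_{t+1}a_{t+2}\cdots)$ over the chosen intervals. They are supported in a common compact set, so a subsequence converges weakly to a measure $\mu$. The interval lengths tend to infinity, so $\mu$ is invariant under the continuous map

$$S(\xi,\omega_1\omega_2\cdots)=(\xi+\varphi(\sigma(\omega_1)),\ \omega_2\omega_3\cdots).$$

On the support of $\mu$, we have $\Phi(\xi)\le p$ in the bounded case and $|\xi|\le\ell(p)$ in the unbounded case. In the unbounded case we also have $\int h(\sigma(\omega_1))\,d\mu\ge0$.

Choose an ergodic component $\nu$ whose support lies in that of $\mu$. In the unbounded case, choose it so that the last inequality also holds for $\nu$. Put $\bar\sigma=\int\sigma(\omega_1)\,d\nu$. Invariance gives $\varphi(\bar\sigma)=0$.

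Choose $\epsilon>0$ with $2^{8\epsilon}p<p'$, which also gives $\ell(p)+8\epsilon<\ell(p')$. Take $\xi^*$ in the support of the first marginal of $\nu$, and let $U$ be the event that $\xi$ is at distance less than $\epsilon$ from $\xi^*$. Under $\nu(\cdot\mid U)$, let $w$ be the word read until the first return to $U$.

Kac's formula states that, for an ergodic probability measure, the expected sum of an integrable function over such an excursion is its integral divided by $\nu(U)$ [12]. Thus $E[\sigma(w)]=\bar\sigma/\nu(U)$. The mean of an integrable discrete random vector lies in the convex hull of its possible values. The dimension is at most two, so Carathéodory's theorem gives at most three return words $w_i$ with $v=\bar\sigma/\nu(U)$ in the convex hull of the $\sigma(w_i)$. This $v$ is as required in (a) or (b).

Each $\varphi(\sigma(w_i))$ has norm below $2\epsilon$. Each $w_i$ is read from some point of $U$ whose orbit stays in the support of $\mu$. Since $\mu(U)>0$, infinitely many of our intervals contain a time $t$ with $\varphi(x^t)$ within $\epsilon$ of $\xi^*$. Take $w_0=a_1\cdots a_t$ for such a $t$.

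Every point of $\varphi(Z)$ is now within $2\epsilon+3\cdot2\epsilon=8\epsilon$ of the first coordinate of a point in the support of $\mu$. In the bounded case, (1) gives condition (a). In the unbounded case, we obtain $|g|<\ell(p')$ on $Z$. Taking $t$ in an interval with $n$ large enough also gives $h>0$ on $Z$, so (b) holds. ∎

*Remark.* The Gröbner basis is finite information about the fixed hypotheses, and we do not claim that it can be computed from them. This matches Theorem 3, where the hypotheses are fixed and the prior is the input. For two or three non-dyadic hypotheses, we leave open both the decision at one exact threshold and the set of possible decay rates.

## VIII. Conclusion

We can now answer the three questions of the abstract. Sure finiteness of the sample complexity is undecidable, even for a fixed set of i.i.d. hypotheses. The decay rate need not be computable, and its possible values are exactly the $\Pi_2$ numbers in $[0,1)$. For dyadic hypotheses, both phenomena begin at exactly four hypotheses. For arbitrary rational hypotheses, four is also the least number for which undecidability holds over a range of thresholds.

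The computability of the sample complexity distribution described in [1] therefore covers every probability $P(\tau=t)$ and every moment, but cannot be extended to the maximum value or the exact decay rate. Our constructions use large alphabets and extreme likelihood ratios, and they fix the range of thresholds before the hypotheses are chosen. The smallest alphabet that permits the same behavior remains to be determined.

## Appendix: Background and Related Works

### A. Sequential Testing and Exit Times

Exponential bounds on the stopping time of a sequential test go back to Stein [8]. See [3] for several hypotheses and [13] for composite ones. Theorem 1 is a bound of this classical kind. Garbit and Raschel [4] express the decay rate for a walk in a convex cone as the minimum of the Laplace transform over the dual cone. Our walks must instead stay near the nonconvex set where the minimum coordinate is attained twice, known as a tropical hyperplane.

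### B. Computability in Probability and Inference

The closest earlier result is due to Gamarnik [5], who proved that large deviation rates of constrained random walks cannot be computed by an algorithm. His transition probabilities depend on the face of the orthant that the walk occupies, and the dimension grows with the simulated machine. Our walk has i.i.d. steps in dimension three, and we determine the whole set of rates.

Van der Meyden and Patra [6] prove undecidability for statements about an observer's beliefs in partially observed Markov chains. Darwin and Kiefer [14] study the complexity of Wald's test for hidden Markov models. Leshem [15] characterizes what a computable test can decide in the limit about a countably infinite class of means.

Theorem 6 follows the example of Hochman and Meyerovitch [16] and Meyerovitch [17], who characterized growth invariants of multidimensional shifts of finite type by computability classes.

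### C. Sources of the Techniques

The prime-power encodings, and multiplication by transfer between two counters, are Minsky's [9]. Simulating machines by motion in piecewise constant directions in three dimensions is due to Asarin, Maler, and Pnueli [18]. Control states were eliminated by using extra coordinates in [19], and by using the digits of a counter in [20]. The labels in Theorem 2 serve the same purpose, with the required tie as the only means of enforcement. The bijection between residues and digit strings in Theorem 5 adapts Terras's argument for the Collatz map [21].
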